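# Learning from Label Proportions without Instance-wise Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

In Learning from Label Proportions (LLP), an instance classifier is trained from bags whose label counts are the only supervision. The risk-consistent (RC) and classifier-consistent (CC) methods of Kobayashi, Mukuta and Harada are justified by treating the class posterior as known, but they are run with the model's own predictions in its place. We prove that consistency does not survive this substitution, even with unlimited data, an unrestricted model and exact label weights. For every $\varepsilon>0$, there is an identifiable problem with Bayes error at most $\varepsilon$ on which the RC iteration, started from its prescribed initialization, reaches error at least $1-\varepsilon$ and stays there. For purely random bags of size $K$ with $C$ classes, the CC risk can have $2^{\Omega(\min(K,C))}$ spurious local minima, each stable under RC. They are separated by a winding number that training conserves. We also show that the multinomial and optimal transport approximations of the weights remain biased as bags grow, and we find the optimal transport limit in closed form.

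## 1 Introduction

Weakly supervised learning methods are often derived by rewriting the supervised risk in terms of the available observations. When the rewritten risk involves the unknown class posterior, it is common to substitute the current prediction and iterate, as in partial label learning [1]. The guarantee then concerns one procedure and the implementation runs another.

Learning from Label Proportions (LLP) [2] is a central example. Kobayashi et al. [3] proposed a per-instance method (RC), which weights each candidate label by its posterior probability given the bag, and a per-bag method (CC), which maximizes the likelihood of the label counts. Their analysis holds the weights fixed at the true posterior. Since exact weights are expensive, they also introduced a multinomial approximation, and they asked for approximations with provable guarantees.

We ask whether these procedures learn the instance classifier once the true posterior is taken away. To isolate this question, we allow unlimited data, every possible predictor, and exact computation. The truth is then the unique minimizer of the CC risk, and a convex program recovers it. Nevertheless, the answer is negative. Our contributions are the following.

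- We show that RC, from its prescribed initialization, can be wrong on almost every instance of an almost noiseless problem (Theorem 3.1).
- For purely random bags, we find a discrete invariant that is conserved by every update that decreases the RC risk, whatever the architecture (Theorem 4.1). It yields exponentially many stable spurious minima of the CC risk (Theorem 4.2).
- For large random bags, we show that the multinomial approximation of RC is inconsistent for every positive nonconstant posterior (Theorem 5.1). We also determine exactly what optimal transport pseudo-labeling learns (Theorem 5.2).

## 2 Formulations and Related Studies

This section fixes the setting, defines the two methods, and compares our results with earlier ones.

### 2.1 Standard Multiclass Classification

Let $\mathcal X$ be a finite input space and $\mathcal Y$ a set of $C$ labels. A predictor $q$ assigns to each input a probability vector $q(x)=(q(y|x))_y$. Let $\mathcal Q$ be the compact convex set of all predictors. We write $p\in\mathcal Q$ for the true posterior, $\mu$ for the input distribution (assumed positive), and $e_y$ for the unit vectors. The misclassification probability of $\arg\max_y q(y|x)$ is $\mathrm{Err}(q)$. All statements hold under any tie-breaking rule.

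### 2.2 LLP

A bag is generated by picking one of finitely many *sources*, which are distributions on $\mathcal X$, and drawing $X=(X^{(1)},\dots,X^{(K)})$ i.i.d. from it. Labels are drawn independently from $p$, as in [3]. The learner sees $X$ and the count vector $S=(n_y)_y$. With a single source, we speak of *random bags*.

Let $P_q(S|X)$ be the probability of $S$ when labels are drawn from $q$. With cross-entropy and the model's own predictions, the excess CC risk is

$$D(q)=\mathbb E\log\frac{P_p(S|X)}{P_q(S|X)}\in[0,\infty].$$

A bag of $K$ copies of any input has positive probability, so $D(q)=0$ only for $q=p$. The RC weights and risk are

$$w_q^{(k)}(y)=P_q(Y^{(k)}=y\mid X,S),\qquad R(q'|q)=-\frac1K\,\mathbb E\sum_{k,y}w^{(k)}_q(y)\log q'(y|X^{(k)}).$$

The minimizer of $R(\cdot|q)$ over $\mathcal Q$ is

$$Tq(x)=\mathbb E\big[w_q^{(1)}\mid X^{(1)}=x\big]. \tag{1}$$

The *RC iteration* is $q_{t+1}=Tq_t$. It is Algorithm 1 of [3] with each weighted risk minimized exactly. That algorithm starts from the weights $S/K$, which are those of the uniform predictor $q_0$.

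Exact likelihoods or posterior weights are also used in [4–6]. Cheaper methods match mean proportions (DLLP) [7], match higher moments [8], or create pseudo-labels by optimal transport (OT) [9, 10]. Recent sample complexity bounds [11–13] concern other estimators, mainly debiased losses. The known failures of proportion matching [11] and hardness results [14] rely on a restricted hypothesis class. Here the class is unrestricted.

### 2.3 EM

The RC iteration is the EM algorithm for $D$. Jensen's inequality gives the following standard fact.

**Lemma 2.1** [15]. *If $D(q)<\infty$, then $D(q')-D(q)\le K\,[R(q'|q)-R(q|q)]$ for all $q'$. In particular, $D(q)-D(Tq)\ge K\,\mathbb E_\mu \mathrm{KL}(Tq(x)\|q(x))$.*

A bag reveals the two margins of a contingency table, so the same likelihood appears in traffic estimation and ecological inference. For a *single* table, Vanderbei and Iannone [16] found many EM fixed points, and Forcina [17] found many local maxima. Those arise from fitting one observation, whereas ours persist with infinitely many tables. Jin et al. [18] proved a population-level failure of EM for Gaussian mixtures, by a different mechanism. We know of no earlier population-level failure of exact EM for LLP with an unrestricted model.

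## 3 Per-Instance Method

This section describes the ambiguity that traps RC and states the main theorem.

### 3.1 Cyclic Relabeling

Consider a *ring*: inputs and labels are indexed by $\mathbb Z_L$, and input $i$ has label $i$ or $i+1$. Suppose a bag contains $N_i$ copies of $i$ with label $i+1$ and $M_i$ copies with label $i$. The shift

$$(N_i,M_i)_{i}\ \mapsto\ (N_i+j,\,M_i-j)_{i} \tag{2}$$

changes neither the input counts nor the label counts. The bag therefore leaves the integer $j$ undetermined, and the model chooses it.

On a long ring, the model chooses with near certainty, and it chooses the same $j$ in almost every bag. RC then fits the shifted labels, which confirms the choice. The distribution of the bags does identify the correct shift, but this evidence is too weak to move $j$ by a whole unit.

### 3.2 Inconsistency

**Theorem 3.1.** *For every $\varepsilon\in(0,1/2)$, there are an LLP problem with $\mathrm{Err}(p)\le\varepsilon$ and a time $t_0$ such that the following hold.*

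1. *The RC iteration from the uniform predictor satisfies $\mathrm{Err}(q_t)\ge1-\varepsilon$ for all $t\ge t_0$.*
2. *The same holds from every start near the uniform predictor. It also holds for the iteration on a sample, with probability tending to one as the number of bags grows.*
3. *The CC risk has a local minimum over $\mathcal Q$ with error at least $1-\varepsilon$.*

Appendix A.1 contains the proof. The construction uses several sources. Most bags quickly reveal the two candidate labels of each input, but reveal slowly which one is likelier. The remaining bags contain a whole ring and lock in the wrong choice.

If the candidate labels are known in advance, one source is enough.

**Corollary 3.2.** *For every $\varepsilon\in(0,1/2)$, there is a problem with random bags, two possible labels per input, and $\mathrm{Err}(p)\le\varepsilon$, on which the RC iteration started uniformly on the possible labels has $\mathrm{Err}(q_t)\ge1-\varepsilon$ for all $t\ge1$.*

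## 4 Per-Bag Method

We now study the CC risk for random bags, with no restriction on the labels that a predictor may use.

### 4.1 A Conserved Winding Number

Take a ring with $C=4000$ and $K=1.6\times10^6$. Let $\mu$ be uniform and $p(i|i)=p(i+1|i)=1/2$. The sum of the labels minus the sum of the inputs, modulo $C$, is observable. Its first Fourier coefficient under $q$ is the $K$th power of an affine function of $q$. Small risk nearly determines this power, but leaves the choice of $K$th root open.

**Theorem 4.1.** *For this problem there is a locally constant map $\nu:\{q\in\mathcal Q: D(q)\le0.18\}\to\mathbb Z_K$ with $\nu(p)=0$, and with $\nu=1$ on a nonempty open subset of $\mathcal Q$. From any start in its domain, $\nu$ is conserved by*

1. *every sequence of updates with $R(q_{t+1}|q_t)\le R(q_t|q_t)$, and*
2. *every continuous path along which $D$ does not increase.*

*In particular, no such procedure converges to $p$ from a start with $\nu=1$.*

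See Appendix A.2 for the proof. The statement concerns predictions only, so it covers any network and any inexact minimization of the RC risk.

### 4.2 Spurious Local Minima

A fixed point of $T$ is *stable* if iterates started sufficiently close to it remain in any prescribed neighborhood of it.

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. For all $K,C\ge1/c$, there are a problem with random bags, an integer $B\ge c\min(K,C)$, and $2^B$ distinct predictors $q_I$, $I\subseteq\{1,\dots,B\}$, such that*

1. *each $q_I$ is a local minimum of $D$ over $\mathcal Q$ and a stable fixed point of $T$;*
2. *every $q$ near $q_I$ satisfies $\mathrm{Err}(q)-\mathrm{Err}(p)\ge c|I|/K$.*

This is proved in Appendix A.3. For $K=C$, the worst of these minima has excess error bounded below by an absolute constant.

## 5 Approximation Method

The failures above use long cycles of confusable classes. Approximate weights fail on ordinary problems, including binary ones. In Sections 5.1 and 5.2, bags are random, all entries of $p$ are positive, and $(\mu,p)$ is fixed as $K$ grows. Put $\pi=\mathbb E_\mu p(x)$, $\Pi=\mathrm{diag}(\pi)$ and $G=\mathbb E_\mu[p(x)p(x)^\top]$.

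### 5.1 Approximation with Mean Operation

RC_Approx [3] replaces the law of the other $K-1$ labels by a multinomial. After common factors cancel, it is the iteration (1) with weights

$$\tilde w^{(k)}(y)\propto \frac{n_y\,q(y|X^{(k)})}{\sum_{j\ne k}q(y|X^{(j)})},\qquad \sum_y\tilde w^{(k)}(y)=1. \tag{3}$$

**Theorem 5.1.** *If $p(x)$ is not constant in $x$, there is $\delta>0$ such that, for all large $K$, RC_Approx has no fixed point within distance $\delta$ of $p$.*

Appendix A.4 gives the proof. The approximation perturbs each update by only $O(1/K)$, but the signal in each update has the same order.

### 5.2 Approximation with Optimal Transport

The OT weights, with cost $-\log q$ and entropy coefficient one, are the probability vectors $W_1,\dots,W_K$ that minimize $\sum_k\mathrm{KL}(W_k\|q(X^{(k)}))$ subject to $\sum_kW_k=S$.

Let $A=G\Pi^{-1}$ be the confusion matrix of the problem. Its entry $A_{zy}$ is the probability that a fresh label of an instance is $z$, given that its first label was $y$.

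**Theorem 5.2.** *Run (1) with OT weights from any positive predictor, and let $q^{(K)}$ be any limit point. As $K\to\infty$,*

$$q^{(K)}(x)\ \to\ q^\infty(x)=\sum_{j\ge0}c_jA^jp(x),\qquad c_j=\frac{1}{2^{2j+1}(j+1)}\binom{2j}{j}.$$

The proof is in Appendix A.5. The $c_j$ are the Taylor coefficients of $1/(1+\sqrt{1-u})$ and sum to one. Thus OT learns labels that have passed through the confusion matrix a random number of times.

For two classes,

$$q^\infty(x)-\pi=\frac{p(x)-\pi}{1+\sqrt{1-\sigma^2}},\qquad \sigma^2=\frac{\mathrm{Var}_\mu\, p(1|x)}{\pi_1(1-\pi_1)}.$$

For example, let $p(1|x)$ equal $0.7$ on 10% of the inputs and $0.05$ elsewhere. Then $0.7$ is learned as about $0.44$, class 1 is never predicted, and the error rises from 7.5% to 11.5%.

### 5.3 Learning Method

A small change to (3) avoids all of these failures. Keep instance $k$ in the denominator and omit the normalization:

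$$v^{(k)}(y)=\frac{n_y\,q_t(y|X^{(k)})}{\sum_{j}q_t(y|X^{(j)})},\qquad q_{t+1}(x)\propto\mathbb E\big[v^{(1)}\mid X^{(1)}=x\big]. \tag{4}$$

This is the classical EMML iteration [19] for the DLLP loss, which Beier et al. [20] applied to batches of unpaired points. Its weights cost $O(KC)$ per bag. The following bound uses the standard convergence argument for EMML. We include it to show that the problems constructed above are solvable by another weighting.

**Proposition 5.3.** *For every LLP problem, the iteration (4) from the uniform predictor satisfies $\mathbb E_\mu\|q_t(x)-p(x)\|_2^2\le 2K\log C/(t+1)$.*

Appendix A.6 has the short proof.

## 6 Conclusion

We showed that the consistency of RC and CC under the true posterior does not carry over to self-training. Exact weights can lock in a cyclic relabeling and produce a nearly worst-possible classifier. The two common approximations have a bias that survives large bags.

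Our examples for exact weights use many classes and large bags, and we have not optimized the constants or measured how often such traps occur in practice. It remains open whether exact RC can fail when the bags are random, the model is unrestricted, and the start is uniform over all labels.

## References

1. J. Lv, M. Xu, L. Feng, G. Niu, X. Geng, M. Sugiyama. Progressive identification of true labels for partial-label learning. ICML, 2020.
2. N. Quadrianto, A. Smola, T. Caetano, Q. Le. Estimating labels from label proportions. JMLR, 2009.
3. R. Kobayashi, Y. Mukuta, T. Harada. Learning from label proportions with instance-wise consistency. arXiv:2203.12836.
4. Y. Zhang, N. Charoenphakdee, Z. Wu, M. Sugiyama. Learning from aggregate observations. NeurIPS, 2020.
5. D. Baručić, J. Kybic. Fast learning from label proportions with small bags. ICIP, 2022.
6. Z. Wei et al. A universal unbiased method for classification from aggregate observations. ICML, 2023.
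7. E. Ardehaly, A. Culotta. Co-training for demographic classification using deep learning from label proportions. ICDM Workshops, 2017.
8. T. Ma et al. Rethinking learning from label proportions via moment matching. arXiv:2610.21262.
9. G. Dulac-Arnold et al. Deep multi-class learning from label proportions. arXiv:1905.12909.
10. J. Liu, B. Wang, X. Shen, Z. Qi, Y. Tian. Two-stage training for learning from label proportions. IJCAI, 2021.
11. G. Li, L. Chen, A. Javanmard, V. Mirrokni. Optimistic rates for learning from label proportions. COLT, 2024.
12. R. Busa-Fekete et al. Nearly optimal sample complexity for learning with label proportions. ICML, 2025.
13. L. Applebaum, T. Dick, C. Gentile, H. Kaplan, T. Koren. Optimal learning from label proportions with general loss functions. arXiv:2509.15145.
14. R. Saket. Learnability of linear thresholds from label proportions. NeurIPS, 2021.
15. A. Dempster, N. Laird, D. Rubin. Maximum likelihood from incomplete data via the EM algorithm. JRSS B, 1977.
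16. R. Vanderbei, J. Iannone. An EM approach to OD matrix estimation. Princeton report SOR-94-04, 1994.
17. A. Forcina. The marginal likelihood of two-way tables and ecological inference. arXiv:2502.20177.
18. C. Jin, Y. Zhang, S. Balakrishnan, M. Wainwright, M. Jordan. Local maxima in the likelihood of Gaussian mixture models. NeurIPS, 2016.
19. Y. Vardi, L. Shepp, L. Kaufman. A statistical model for positron emission tomography. JASA, 1985.
20. F. Beier, H. Bi, C. Sarrazin, B. Schmitzer, G. Steidl. Transfer operators from batches of unpaired points via entropic transport kernels. arXiv:2402.08425.
21. P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim., 2005.
22. I. Csiszár, G. Tusnády. Information geometry and alternating minimization procedures. Statistics & Decisions, 1984.

## A Proofs

### A.1 Proof of Theorem 3.1 and Corollary 3.2

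**The problem.** We choose a large integer $m$ depending on $\varepsilon$, and then a large $K$ depending on $m$. Set

$$\gamma=\varepsilon/8,\qquad L=m^2,\qquad a=m/2-\gamma,\qquad b=m/2+\gamma,\qquad \tau^*=a/m.$$

Pick $\theta\in[1-4\gamma,\,1-4\gamma+1/m)$ such that $j^*=a-m\theta$ is an integer. Write $\beta_i(\tau)=\tau e_{i+1}+(1-\tau)e_i$.

The inputs are $*$ and the pairs $(i,\pm)$ with $i\in\mathbb Z_L$. The labels are $\mathbb Z_L\cup\{*\}$, and

$$p(i,+)=\beta_i(\theta),\qquad p(i,-)=\beta_i(1-\theta),\qquad p(*)=e_*.$$

There are two kinds of sources.

- The $i$th *pair source* has probability $(1-\varepsilon/2)/L$ and is uniform on $\{(i,+),(i,-)\}$.
- The *ring source* has probability $\varepsilon/2$. It gives mass $m/K$ to each $(i,+)$ and the rest to $*$.

The Bayes error is at most $1-\theta\le\varepsilon/2$.

We first analyze a ring on its own. Under the predictor $i\mapsto\beta_i(\tau_i)$, the labelings compatible with a bag are exactly those with counts of the form (2). The posterior law of the shift $J$ is proportional to

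$$W_j=\prod_i\binom{N_i+M_i}{N_i+j}\tau_i^{N_i+j}(1-\tau_i)^{M_i-j}.$$

**Lemma A.1.** *Let $N_i\sim\mathrm{Poi}(m\theta)$ and $M_i\sim\mathrm{Poi}(m(1-\theta))$ be independent. As $m\to\infty$, $\mathbb E|J-j^*|\to0$ uniformly over all $(\tau_i)$ with $|\tau_i-\tau^*|\le2\gamma/m$. The same holds conditionally on $\sum_i(N_i+M_i)=mL$.*

*Proof.* On the feasible range, the ratio

$$\frac{W_{j+1}}{W_j}=\prod_i\frac{M_i-j}{N_i+j+1}\cdot\frac{\tau_i}{1-\tau_i}$$

decreases in $j$. Write $N_i+j^*=a+\xi_i$ and $M_i-j^*=b+\zeta_i$. Then $\xi_i$ and $\zeta_i$ are centered, with variances $m\theta$ and $m(1-\theta)$.

Condition on $|\xi_i|,|\zeta_i|\le m^{0.6}$ for all $i$. This event fails with probability smaller than any power of $1/m$. Conditioning preserves independence and changes the first two moments by equally small amounts. On this event $j^*-1$, $j^*$ and $j^*+1$ are feasible.

The bounds on $\tau_i$ give $\log(W_{j^*+1}/W_{j^*})\le\sum_iU_i$ and $\log(W_{j^*-1}/W_{j^*})\le\sum_iV_i$, where

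$$U_i=\log\Big(1+\frac{\zeta_i}b\Big)-\log\Big(1+\frac{\xi_i+1}a\Big)+\log\frac{1+2\gamma/a}{1-2\gamma/b},$$

$$V_i=\log\Big(1+\frac{\xi_i}a\Big)-\log\Big(1+\frac{\zeta_i+1}b\Big)+\log\frac{1+2\gamma/b}{1-2\gamma/a}.$$

Both are $O(m^{-0.4})$. A second-order expansion gives

$$\mathbb EU_i=\frac{4(\theta-1+2\gamma)}m+O(m^{-1.2}),\qquad \mathbb EV_i=\frac{4(2\gamma-\theta)}m+O(m^{-1.2}).$$

For large $m$, both means are at most $-6\gamma/m$. By Hoeffding's inequality, both sums are at most $-4\gamma m$ except with probability $\exp(-\Omega(m^{0.8}))$. Monotonicity of the ratios then gives $W_j/W_{j^*}\le e^{-4\gamma m|j-j^*|}$ for all $j$.

On the exceptional events, use $|J-j^*|\le N_0+M_0+m$ and Cauchy–Schwarz. Finally, the event $\sum_i(N_i+M_i)=mL$ has probability $\Omega(m^{-3/2})$, so the exceptional events remain negligible after conditioning on it. ∎

In both cases of the lemma, the average posterior weight of label $i+1$ at input $i$ is

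$$h=\frac{\mathbb E[N_i+J]}m=\tau^*+\frac{\mathbb E[J-j^*]}m=\tau^*+o(1/m). \tag{5}$$

*Proof of Corollary 3.2.* Use only the inputs $(i,+)$, uniformly, with $K=mL$. The start $\tau_i=1/2=\tau^*+\gamma/m$ is covered by Lemma A.1, and $T$ preserves zero entries. By (5) and induction, every later iterate has $\tau_i=\tau^*+o(1/m)<1/2$. Its error is $\theta\ge1-\varepsilon$. ∎

We return to the full problem. When the four entries below are positive, define $\tau_i(q)\in(0,1)$ by

$$\Big(\frac{\tau_i}{1-\tau_i}\Big)^2=\frac{q(i+1|i,+)\,q(i|i,-)}{q(i|i,+)\,q(i+1|i,-)}.$$

**Lemma A.2.** *Suppose $\tau_i(q)\in[1/3,2/3]$. In bags from the $i$th pair source, the average weights of $(i,+)$ and $(i,-)$ are $\beta_i(\alpha_i)$ and $\beta_i(1-\alpha_i)$, where $|\alpha_i-\tau_i(q)|\le c_0/K$ for an absolute constant $c_0$.*

*Proof.* This is a quantitative form of Cornfield's approximation to the noncentral hypergeometric mean. Let $u$ count the inputs $(i,+)$ and $v$ the labels $i+1$. Both are $\mathrm{Bin}(K,1/2)$. Put $\omega=(\tau_i/(1-\tau_i))^2\in[1/4,4]$.

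Given $(u,v)$, the number $H$ of inputs $(i,+)$ labeled $i+1$ has posterior law proportional to $\binom uj\binom{K-u}{v-j}\omega^j$. The average weights have the stated form with $\alpha_i=2\mathbb EH/K$.

For fixed $(u,v)$ and any function $F$, comparing consecutive probabilities gives

$$\mathbb E[H(K-u-v+H)F(H)]=\omega\,\mathbb E[(u-H)(v-H)F(H+1)].$$

Let $f(j)=j(K-u-v+j)-\omega(u-j)(v-j)$. The choices $F=1$ and $F(j)=j$ give $\mathbb Ef(H)=0$ and $\mathrm{Cov}(f(H),H)\le K^2$.

On the feasible interval $f'\ge K/4$, so $\mathrm{Var}\,H\le4K$. Since $f$ is quadratic with leading coefficient $1-\omega$, we get $|f(\mathbb EH)|\le12K$. Hence $\mathbb E[H|u,v]$ is within $48$ of the feasible root of $f$.

That root is $Kg(u/K,v/K)$ for a function $g$ with $g(1/2,1/2)=\tau_i/2$. Implicit differentiation and $f'\ge K/4$ bound the second derivatives of $g$ by an absolute constant. Taylor expansion in $(u,v)$ now gives $\mathbb EH=K\tau_i/2+O(1)$. ∎

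For $0<z\le2\gamma$, let $\Omega(z)$ be the set of predictors that satisfy, for all $i$,

- **(a)** $|\tau_i(q)-\tau^*|\le z/m$;
- **(b)** $\|q(i,+)-\beta_i(\tau_i)\|_1\le K^{-1/2}$ and $\|q(i,-)-\beta_i(1-\tau_i)\|_1\le K^{-1/2}$;
- **(c)** $q(*|*)\ge1-2mL/K$.

This set is compact, and $D$ is finite on it. Let $\eta$ be the probability that a bag comes from the ring source, given that $X^{(1)}=(i,+)$. As $K\to\infty$,

$$K\eta\to\frac{\varepsilon mL}{1-\varepsilon/2}>\varepsilon m^3. \tag{6}$$

**Lemma A.3.** *For large $m$ and then large $K$, every $q\in\Omega(2\gamma)$ has an image $Tq$ that satisfies (b) and (c) strictly, and*

$$|\tau_i(Tq)-\tau^*|<\Big(1-\frac\eta2\Big)|\tau_i(q)-\tau^*|+\frac\eta2\cdot\frac\gamma{4m}. \tag{7}$$

*Moreover, $Tq_0$ lies in the interior of $\Omega(2\gamma)$ relative to $\mathcal Q$.*

*Proof.* Let $\rho_i$ be the average weight of $(i,+)$ in ring bags. By Lemma A.2,

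$$Tq(i,+)=(1-\eta)\beta_i(\alpha_i)+\eta\rho_i,\qquad Tq(i,-)=\beta_i(1-\alpha_i). \tag{8}$$

For fixed $m$ we have $\eta=O(1/K)$. Whatever $\rho_i$ is, it follows that $\tau_i(Tq)=\tau_i(q)+O(1/K)$ and that (b) holds strictly.

A ring bag has on average $mL$ labels other than $*$, and $K-mL$ inputs $*$. Thus $1-Tq(*|*)\le mL/(K-mL)$, which gives (c) strictly. These arguments also apply to $q_0$. Since $\tau_i(q_0)=\tau^*+\gamma/m$, the last claim follows.

To prove (7), we compute $\rho_i$ as $K\to\infty$. Fix the counts $(N_i,M_i)_i$ of a ring bag, let $\ell$ be their sum, and divide the weight of every compatible labeling by $q(*|*)^{K-\ell}$.

If $s\ge1$ inputs $*$ receive other labels, then exactly $s$ ring inputs receive $*$. By (b) and (c), all such labelings together weigh at most

$$\sum_{s\ge1}\binom\ell s\big(4mLK^{-1/2}\big)^s\to0.$$

There are at most $\ell!$ other labelings. By (b), their weights differ by $o(1)$ from their weights under $i\mapsto\beta_i(\tau_i(q))$. The latter sum to at least $3^{-\ell}$, because the true labeling is among them.

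The counts converge in total variation to the Poisson variables of Lemma A.1, and $\ell$ is uniformly integrable. Therefore $\rho_i=\beta_i(h)+o(1)$ uniformly on $\Omega(2\gamma)$, with $h$ as in (5).

Substituting in (8),

$$2\,\mathrm{logit}\,\tau_i(Tq)=\mathrm{logit}\big(\alpha_i+\eta(h-\alpha_i)\big)+\mathrm{logit}\,\alpha_i+o(\eta).$$

Hence $\tau_i(Tq)=(1-\eta/2)\alpha_i+(\eta/2)h+o(\eta)$. By Lemma A.2 and (6), $|\alpha_i-\tau_i(q)|\le c_0\eta/(\varepsilon m^3)$.

Choose $m$ so that $c_0/(\varepsilon m^3)\le\gamma/(32m)$ and $|h-\tau^*|\le\gamma/(16m)$. These two errors then contribute at most $\eta\gamma/(16m)$ in total, and (7) holds for large $K$. ∎

*Proof of Theorem 3.1.* By Lemma A.3, $q_t\in\Omega(2\gamma)$ for all $t\ge1$, and $q_t\in\Omega(\gamma/2)$ for all $t$ beyond some $t_0$.

On $\Omega(\gamma/2)$ we have $1-2\tau_i\ge\gamma/m>K^{-1/2}$. By (b), the predicted label is therefore $i$ at $(i,+)$ and $i+1$ at $(i,-)$. Each prediction is wrong with probability $\theta$, so the error is at least $(1-\varepsilon/2)^2\ge1-\varepsilon$. This proves part 1.

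The inequalities of Lemma A.3 are strict, and $T$ is continuous at $q_0$ and on the compact set $\Omega(2\gamma)$. The conclusions therefore survive a small change of $q_0$ and a uniformly small change of $T$. The sample version of $T$ converges uniformly in probability, since there are finitely many possible bags and the weights lie in $[0,1]$. This proves part 2.

Finally, let $q$ minimize $D$ on $\Omega(\gamma/2)$. By Lemma A.3, $Tq$ lies in the interior of this set. By Lemma 2.1, $Tq$ is also a minimizer. It is thus a local minimum over $\mathcal Q$, which proves part 3. ∎

### A.2 Proof of Theorem 4.1

Here and in Appendix A.3, let $m=400$, $L=4000$ and $\kappa=mL$. For later use, we allow any $K\ge\kappa$ and give each ring input mass $m/K$. Let $p(i)=\beta_i(1/2)$.

For a predictor $q$ from ring inputs to ring labels, let $D_0(q)$ be the KL divergence between the laws, under $p$ and under $q$, of the input and label counts of the ring part of a bag. When $K=\kappa$, we have $D_0=D$.

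**Lemma A.4.** *On $\{D_0\le0.18\}$ there is a locally constant map $\nu$ into $\mathbb Z_K$ with $\nu(p)=0$. If $\nu(q)=1$, then $\|q(i)-p(i)\|_1\ge4/\kappa$ for some $i$.*

*Proof.* Put $z(i,y)=e^{2\pi\mathrm i(y-i)/L}e^{-\pi\mathrm i/L}$, and let $Z$ be the product of $z(X^{(k)},Y^{(k)})$ over the ring instances of a bag. Then $|Z|=1$, and $Z$ depends only on the input and label counts. By independence,

$$\mathbb E_qZ=\varphi(q)^K,\qquad\varphi(q)=1-\frac\kappa K+\frac mK\sum_{i,y}q(y|i)z(i,y).$$

We have $\varphi(p)=1-u/K$ with $u=\kappa(1-\cos(\pi/L))<0.494$. Thus $\varphi(p)^K\ge(1-u/\kappa)^\kappa>0.6$.

If $D_0(q)\le0.18$, Pinsker's inequality gives $|\varphi(q)^K-\varphi(p)^K|\le\sqrt{0.36}=0.6$. So $\varphi(q)^K$ has positive real part. Consequently, $\varphi(q)$ lies in exactly one of the disjoint open sectors

$$\Big|\arg\varphi-\frac{2\pi\nu}K\Big|<\frac\pi{2K},\qquad\nu\in\mathbb Z_K.$$

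This defines a locally constant $\nu(q)$ with $\nu(p)=0$.

If $\nu(q)=1$, then $|\varphi(q)-\varphi(p)|\ge\varphi(p)\sin(3\pi/(2K))\ge4/K$. The left side is at most $(\kappa/K)\max_i\|q(i)-p(i)\|_1$. ∎

**Lemma A.5.** *The predictor $q^\circ(i)=\beta_i(\tau)$ with $\tau=1/2+1/m$ has $D_0(q^\circ)<0.16$ and $\nu(q^\circ)=1$.*

*Proof.* Let $P$ and $Q$ be the multinomial laws of $(N_i,M_i)_i$ under $p$ and $q^\circ$, and let $\ell=\sum_i(N_i+M_i)$. Let $E$ be the event that all these counts are positive. Then $\delta=P(E^c)\le2Le^{-m/2}<10^{-80}$.

On $E$, the shift (2) with $j=1$ is injective and preserves the observation. Split $P$ according to $E$, and shift the part on $E$. Convexity and data processing give

$$D_0(q^\circ)\le\mathbb E\Big[1_E\log\frac{P(N,M)}{Q(N+1,M-1)}\Big]+\mathbb E\Big[1_{E^c}\log\frac{P(N,M)}{Q(N,M)}\Big]+H_2(\delta),$$

where $H_2$ is the binary entropy. The second logarithm is at most $\ell$. The first equals

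$$\sum_i\log\frac{N_i+1}{M_i}-\sum_i\Big[(N_i+1)\log(2\tau)+(M_i-1)\log(2-2\tau)\Big].$$

The second sum has mean $\kappa\,\mathrm{KL}(\mathrm{Ber}(\tau)\|\mathrm{Ber}(1/2))\ge2L/m$, and its absolute value is at most $\ell+2L$.

In the first sum, the symmetry of $P$ and $E$ lets us replace $\log M_i$ by $\log N_i$ under the expectation. For $N\ge1$,

$$\log\Big(1+\frac1N\Big)\le\frac1{2N}+\frac1{2(N+1)}\le\frac1{N+1}+\frac{3}{2(N+1)(N+2)}.$$

A binomial variable with mean $m/2$ satisfies $\mathbb E\frac1{N+1}\le2/m$ and $\mathbb E\frac1{(N+1)(N+2)}\le4/m^2$. The first sum therefore contributes at most $2L/m+6L/m^2$.

By Cauchy–Schwarz, the terms involving $E^c$, together with $H_2(\delta)$, total less than $10^{-30}$. Hence

$$D_0(q^\circ)\le6L/m^2+10^{-30}<0.16.$$

Finally, $\varphi(q^\circ)=\varphi(p)+2\mathrm iL\sin(\pi/L)/K$. So $K\arg\varphi(q^\circ)$ is within $0.01$ of $2\pi$, and $\nu(q^\circ)=1$. ∎

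Now take $K=\kappa$. By Lemma A.5 and continuity, $\nu=1$ near $q^\circ$. A continuous path inside $\{D\le0.18\}$ conserves $\nu$, which proves part 2.

If $R(q_{t+1}|q_t)\le R(q_t|q_t)$, convexity gives $R(q|q_t)\le R(q_t|q_t)$ on the whole segment from $q_t$ to $q_{t+1}$. By Lemma 2.1, $D\le D(q_t)$ on that segment, so part 1 follows too. The set $\{\nu=1\}$ is compact and excludes $p$, which gives the last claim. ∎

### A.3 Proof of Theorem 4.2

We first adapt the stability argument of [21]. Square-root coordinates allow minima on the boundary of $\mathcal Q$.

**Lemma A.6.** *Every local minimum $q^*$ of $D$ with $D(q^*)<\infty$ is a stable fixed point of $T$.*

*Proof.* If $Tq^*\ne q^*$, then $R(\cdot|q^*)$ is strictly smaller at every other point of the segment from $q^*$ to $Tq^*$. By Lemma 2.1, this contradicts local minimality.

Near $q^*$ we have $Tq=qg$ entrywise, where

$$g(y|x)=\mathbb E\Big[\frac{P_q(S-e_y\mid X^{(2)},\dots,X^{(K)})}{P_q(S|X)}\ \Big|\ X^{(1)}=x\Big]$$

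is continuous and bounded. Put $r=\sqrt q$ and $r'=\sqrt{Tq}$. The function $F(r)=D(r^2)-D(q^*)$ is analytic and nonnegative near $r^*=\sqrt{q^*}$ on a product of spheres.

Its gradient there has entries $-2K\mu(x)\,r\,(g-1)$, while $r'-r=r(\sqrt g-1)$. Therefore $\|\nabla F(r)\|\le c_1\|r'-r\|$. Since KL divergence dominates squared Hellinger distance, Lemma 2.1 gives $F(r)-F(r')\ge c_2\|r'-r\|^2$.

The Łojasiewicz inequality for analytic functions provides $\alpha\in(0,1)$ with $F^{1-\alpha}\le c_3\|\nabla F\|$ near $r^*$. By concavity of $s\mapsto s^\alpha$, on a small ball around $r^*$,

$$F(r)^\alpha-F(r')^\alpha\ge c_4\|r'-r\|.$$

When $F(r)=0$, both sides vanish. An orbit from $r_0$ thus has length at most $F(r_0)^\alpha/c_4$ up to its first exit from the ball. This bound tends to zero as $r_0\to r^*$, which proves stability. ∎

**One ring.** Let $q^*$ minimize $D_0$ on the compact set $\{\nu=1\}$. By Lemma A.5, $D_0(q^*)<0.16$. So $q^*$ is interior to that set and is a local minimum of $D_0$.

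**Many rings.** Put $r=2\kappa L$ and

$$B=\Big\lfloor\min\Big(\frac K{2\kappa},\ \frac{C-1}{L(r+1)}\Big)\Big\rfloor.$$

Take $B$ disjoint rings, and give the remaining mass to an input $*$ with label $*$. Call the rings and $*$ *blocks*. Let $q_I$ equal $q^*$ on the rings in $I$ and $p$ elsewhere.

For predictors that never assign labels across blocks, the likelihood factorizes and $D$ is a sum of copies of $D_0$. So $q_I$ is a local minimum among these predictors.

For an arbitrary $q$ near $q_I$, let $s_x$ be the mass that $q(x)$ puts outside the block of $x$. Let $\bar q$ be obtained by deleting this mass and renormalizing. In every observed bag, each block has as many labels as instances. No compatible labeling can therefore send exactly one instance out of its block, so

$$P_q(S|X)=P_{\bar q}(S|X)\prod_k(1-s_{X^{(k)}})+O(\|s\|^2).$$

Near $q_I$, the probability $P_{\bar q}(S|X)$ is bounded below on the finitely many possible observations. For small $s$, this yields

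$$D(q)\ge D(\bar q)+K\,\mathbb E_\mu s_x-O(\|s\|^2)\ge D(\bar q)\ge D(q_I).$$

Hence $q_I$ is a local minimum over all predictors.

**Splitting labels.** Replace each label by a uniformly random one of several sublabels. By data processing, any predictor for the new problem has $D$ at least that of the predictor obtained by merging sublabels. Equality holds if it splits each label evenly. Even splittings of local minima are therefore local minima.

By Lemma A.4, some $i$ has $\|q^*(i)-p(i)\|_1\ge4/\kappa$. Let $s$ be the mass of $q^*(i)$ outside $\{i,i+1\}$. Then

$$4/\kappa\le|q^*(i|i)-q^*(i+1|i)|+2s,$$

so one of two cases occurs.

1. One of the labels $i,i+1$ has predicted probability at least $2/\kappa$ above the other. Split that label into $r+1$ parts and every other ring label into $r$ parts. Its parts still have larger predicted probability than the parts of the other candidate, which are now the Bayes labels at $i$.
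2. Some $y\notin\{i,i+1\}$ has $q^*(y|i)\ge1/(\kappa L)>1/r$. Split only $i$ and $i+1$, into $r$ parts each. The predicted label at $i$ then has true probability zero.

In either case, the conditional excess error at $i$ is at least $1/(2r(r+1))$, and this remains true for nearby predictors.

Apply the same splitting in every ring, and split $*$ so that there are exactly $C$ labels. The excess error near $q_I$ is then at least $m|I|/(2r(r+1)K)$. Lemma A.6 gives stability. ∎

### A.4 Proof of Theorem 5.1

Suppose that fixed points $q=q_K$ converge to $p$ along a sequence $K\to\infty$. Their entries are then bounded below. Condition on $X^{(1)}=x$ and put

$$r_y=\frac{n_y}{\sum_{j\ge2}q(y|X^{(j)})},\qquad\bar r_y=\frac{\pi_y}{\mathbb E_\mu q(y|\cdot)}.$$

The fixed-point equation is

$$\mathbb E\Big[\frac{r_y}{q(x)\cdot r}\Big]=1\quad\text{for all }x,y. \tag{9}$$

Here $r$ is bounded above and $q(x)\cdot r$ is bounded below. Up to an $O(1/K)$ term, $r_y$ is a ratio of averages of bounded i.i.d. variables. Hence $\mathbb E[r-\bar r]=O(1/K)$, and $\mathbb E\|r-\bar r\|^j=O(K^{-j/2})$ for $j=2,3$.

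Expanding (9) around $\bar r$ shows that the entries of $\bar r$ agree up to $O(1/K)$. Since $\bar r\cdot\mathbb E_\mu q=1$, we get $\bar r=\mathbf 1+O(1/K)$.

Let $\xi=r-\mathbf 1$. Separating the first instance's label from the others gives

$$K\,\mathbb E\xi=b_K+\Pi^{-1}p(x)+o(1),\qquad K\,\mathbb E[\xi\xi^\top]=\Pi^{-1}(\Pi-G)\Pi^{-1}+o(1),$$

where $b_K$ does not depend on $x$. Also,

$$\frac{r_y}{q(x)\cdot r}=1+(\xi_y-q(x)\cdot\xi)(1-q(x)\cdot\xi)+O(\|\xi\|^3).$$

By (9), the vector

$$K\,\mathbb E\xi-K\,\mathbb E[\xi\xi^\top]q(x)=b_K+\Pi^{-1}G\Pi^{-1}p(x)+o(1)$$

is therefore within $o(1)$ of a multiple of $\mathbf 1$.

Subtract the $\mu$-average and put $v=\Pi^{-1}(p(x)-\pi)$. We find that $Gv$ is a multiple of $\pi$. Since $v\cdot\pi=0$, this gives $v^\top Gv=0$, and in particular $v\cdot p(x)=0$. Hence $(p(x)-\pi)^\top\Pi^{-1}(p(x)-\pi)=0$ for every $x$, which contradicts the hypothesis. ∎

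### A.5 Proof of Theorem 5.2

Define the convex lower semicontinuous function

$$F_K(q)=\mathbb E\min_{W:\ \sum_kW_k=S}\ \sum_k\mathrm{KL}(W_k\|q(X^{(k)})).$$

**Lemma A.7.** *Every limit point of the OT iteration minimizes $F_K$, and every minimizer $q$ satisfies $\mathbb E_\mu q=\pi$.*

*Proof.* We follow [22]. Let $q^*$ be a minimizer and $W^*$ its weights. Then $q^*(x)=\mathbb E[W_1^*|X^{(1)}=x]$, since otherwise the right side would have smaller $F_K$. In particular, $\mathbb E_\mu q^*=\pi$.

The iterates are positive because $p$ is. Let $W^t$ be the weights of $q_t$. If $U$ minimizes $\mathrm{KL}(\cdot\|V)$ over a convex set containing $U'$, then $\mathrm{KL}(U'\|V)\ge\mathrm{KL}(U'\|U)+\mathrm{KL}(U\|V)$ [22]. Apply this in each bag with $U=W^t$ and $U'=W^*$. Averaging and using joint convexity of KL gives

$$F_K(q^*)+K\,\mathbb E_\mu\mathrm{KL}(q^*\|q_t)\ge K\,\mathbb E_\mu\mathrm{KL}(q^*\|q_{t+1})+F_K(q_t).$$

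Thus $\sum_t(F_K(q_t)-F_K(q^*))<\infty$, and lower semicontinuity completes the proof. ∎

**Lemma A.8.** *Let $q$ be positive with $\mathbb E_\mu q=\pi$. Then $F_K(q)\to F(q)=\frac12\mathrm{tr}(\Sigma^+\Gamma)$, where $\Sigma=\Pi-\mathbb E_\mu[qq^\top]$ and $\Gamma=\mathbb E[(e_Y-q(x))(e_Y-q(x))^\top]$.*

*Proof.* Put $d=S-\sum_kq(X^{(k)})$. By the central limit theorem, $d/\sqrt K$ converges in law to $Z\sim N(0,\Gamma)$. By Lagrange duality, the minimum in $F_K$ equals

$$\sup_{g\perp\mathbf 1}\Big[\frac{g\cdot S}{\sqrt K}-\sum_k\log\sum_yq(y|X^{(k)})e^{g_y/\sqrt K}\Big].$$

The bracket is concave in $g$. Uniformly on compact sets, it equals $g\cdot d/\sqrt K-g^\top\Sigma g/2+o_P(1)$. Since $\Sigma$ is positive definite on $\mathbf 1^\perp$, concavity localizes the supremum, which converges in law to $Z^\top\Sigma^+Z/2$.

It remains to check uniform integrability. Let $q_{\min}$ be the smallest entry of $q$. If $\|d\|_\infty\le Kq_{\min}$, the weights $W_k=q(X^{(k)})+d/K$ are feasible and cost at most $\|d\|_2^2/(Kq_{\min})$. Otherwise, any feasible weights cost at most $K\log(1/q_{\min})$. In both cases the cost is $O(\|d\|_2^2/K)$, which has bounded second moment. ∎

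We now minimize $F$. Let $P$ be the matrix with columns $\sqrt{\mu(x)}\,\Pi^{-1/2}(p(x)-\pi)$, regarded as a map into $(\sqrt\pi)^\perp$. Define $Q$ from $q$ in the same way. On that subspace,

$$\Pi^{-1/2}\Sigma\,\Pi^{-1/2}=I-QQ^\top,\qquad\Pi^{-1/2}\Gamma\,\Pi^{-1/2}=I-PQ^\top-QP^\top+QQ^\top.$$

Positivity of $p$ and $q$ gives $\|P\|,\|Q\|<1$. Block inversion shows that

$$2F(q)+|\mathcal X|=\mathrm{tr}\big(M_Q^{-1}M_P\big),\qquad M_Q=\begin{pmatrix}I&Q\\Q^\top&I\end{pmatrix}.$$

Because $M_P$ is positive definite, the right side is strictly convex on $\{\|Q\|<1\}$. It is stationary exactly when the off-diagonal block of $M_Q^{-1}M_PM_Q^{-1}$ vanishes.

Take $Q$ with the singular vectors of $P$, replacing each singular value $\sigma$ by $s$. The stationarity condition becomes

$$\frac{1+\sigma}{(1+s)^2}=\frac{1-\sigma}{(1-s)^2},$$

which holds for $s=\sigma/(1+\sqrt{1-\sigma^2})$. The unique minimizer is therefore $Q=\sum_jc_j(PP^\top)^jP$.

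We have $\Pi^{-1/2}A\,\Pi^{1/2}=\sqrt\pi\sqrt\pi^\top+PP^\top$, $A\pi=\pi$ and $\sum_jc_j=1$. So this $Q$ corresponds to $q^\infty$, which is a positive predictor with mean $\pi$.

Pointwise convergence of finite convex functions on a relatively open convex set is uniform on compact subsets. For large $K$, therefore, $F_K>F_K(q^\infty)$ on any fixed small sphere around $q^\infty$ in $\{\mathbb E_\mu q=\pi\}$. By convexity and Lemma A.7, $q^{(K)}$ lies inside that sphere. ∎

### A.6 Proof of Proposition 5.3

Put $s_y(q)=\sum_kq(y|X^{(k)})$ and

$$\Phi(q)=\mathbb E\sum_ys_y(p)\log\frac{s_y(p)}{s_y(q)}.$$

Since $\mathbb E[n_y|X]=s_y(p)$, the update (4) reads

$$q_{t+1}(y|x)=\frac{q_t(y|x)}{Z_t(x)}\,\mathbb E\Big[\frac{s_y(p)}{s_y(q_t)}\ \Big|\ X^{(1)}=x\Big],\qquad\mathbb E_\mu Z_t=1,$$

with the convention $0/0=0$. By induction, $q_t$ is positive wherever $p$ is.

Apply Jensen's inequality to the conditional expectation and to $Z_t$, and use the symmetry of the instances. This gives

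$$\mathbb E_\mu\mathrm{KL}(p\|q_t)-\mathbb E_\mu\mathrm{KL}(p\|q_{t+1})\ge\Phi(q_t)/K.$$

Hence $\sum_t\Phi(q_t)\le K\log C$. Jensen's inequality applied to $\log(s_y(q_{t+1})/s_y(q_t))$ gives

$$\Phi(q_t)-\Phi(q_{t+1})\ge K\,\mathbb E_\mu\big[Z_t\,\mathrm{KL}(q_{t+1}\|q_t)\big]\ge0.$$

Thus $\Phi(q_t)\le K\log C/(t+1)$. Finally, by Pinsker's inequality, and because the instances are i.i.d. given the source,

$$\Phi(q)\ge\frac1{2K}\,\mathbb E\Big\|\sum_k(p-q)(X^{(k)})\Big\|_2^2\ge\frac12\,\mathbb E_\mu\|p(x)-q(x)\|_2^2.$$

Combining the last two bounds proves the proposition. ∎
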